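# The Price of Dimension in Feasible Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In feasible arm identification, an agent spends $T$ pulls on $K$ arms with $D$-dimensional rewards and must report the arms whose means satisfy $M$ given linear constraints. The error bound of Katz-Samuels and Scott (2018) carries a factor $5^D$. We show that $D$ can be replaced by a constant multiple of
$$\Psi=\min\{D,\;K\log(1+M/K)\},$$
and that this order is optimal. We propose an anytime, parameter-free algorithm, MD-IPT, which errs with probability at most $\delta$ once $T\ge\max\{2K,\,540\sigma^2H(\Psi+\log(K/\delta))\}$. Here $H$ is the complexity of the instance and $\sigma$ is the noise level. We prove that the factor $\Psi+\log(K/\delta)$ is tight up to a universal constant for all $K$, $D$ and $M$. For Gaussian arms of any prescribed complexity, it is tight up to logarithms, and up to a constant when $K$ and $M$ are polynomially separated. Finally, we give a two-armed instance on which the earlier algorithm MD-APT needs a budget linear in $D$, while a logarithmic budget suffices for MD-IPT.

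## 1. Introduction

In a pure exploration bandit problem, an agent samples sequentially from several unknown distributions, called arms, and then answers a question about them. Often one sample measures many things. A test question given to a crowd worker reveals her accuracy on many labels, and a visit to a website contributes to many business metrics. Katz-Samuels and Scott (2018) modeled such tasks as *feasible arm identification*, where rewards lie in $\mathbb R^D$ and the agent must find the arms whose means lie in a known polyhedron. Their main result (Theorem 4 there) states that for $R$-sub-Gaussian arms and $T\ge2K$, the algorithm MD-APT errs with probability at most
$$2(\log T+1)\,K\,5^D\exp\Big(-\frac{T}{1296R^2H}\Big).\tag{1}$$
They also showed that the rate $T/(R^2H)$ has the right order as $T\to\infty$.

This leaves open the cost of the multi-dimensional feedback itself. Bound (1) is vacuous until $T$ is of order $DR^2H$, while the accompanying lower bound weakens as $D$ grows. The budget needed for a given reliability is therefore undetermined by a factor of $D$.

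We determine this factor. It depends jointly on the dimension, the number of constraints and the number of arms. On the algorithmic side, we improve (1) for every instance and budget. The factor $\log T$ disappears, and $5^D$ can be replaced by $\binom{M+K-1}{K}$, which does not involve the dimension. On the other side, we construct polyhedra on which no algorithm improves the resulting budget by more than a constant factor. Complete proofs follow the references as supplementary material.

## 2. Related Work

The closest work is Katz-Samuels and Scott (2018), whose model, complexity measure and sampling index we use. Their later paper on the top feasible arms (Katz-Samuels and Scott, 2019) also leaves a dimension gap, of order $D\log K$ for its most general algorithm. Subsequent fixed budget work on constrained bandits seeks one best feasible arm (Faizal and Nair, 2022; Bian and Tan, 2025; Mukherjee and Moharir, 2026). We know of no earlier improvement to the dimension dependence of (1), and of no earlier lower bound for this problem that grows with $D$.

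The scalar case is the thresholding bandit problem of Locatelli et al. (2016), who introduced the APT index and the pigeonhole argument behind our Lemma 3. Ouhamma et al. (2021) proved the bound $2K\sqrt{eT}\exp(-T/(8\sigma^2H))$ for a variant of APT that reports its decisions from the time when the smallest index peaked. We adapt that idea. Their constant in the exponent is better than ours, and we have not optimized constants. The need for a $\log K$ term in scalar problems is known (Cheshire et al., 2020). Forced exploration is also a standard device (e.g., Garivier and Kaufmann, 2016).

Blanchard et al. (2018) study testing whether a single Gaussian mean lies in a convex set. Using moment matching, as in Juditsky and Nemirovski (2002), they show that the orthant requires separation $\sqrt{D/n}$ from $n$ samples, up to a factor $\log^{3/2}D$. Our lower bounds also rest on indistinguishable priors. The bandit problem additionally requires control of the number of constraints and of the depth of the feasible means.

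Several other tools are borrowed. Lemma 1 uses Maurey's empirical method (Pisier, 1981), in the spirit of Oliveira (2016) and Bellec (2019). Our first hard polyhedron uses coset coding (Wyner, 1975) and a counting argument of the type used by Calderbank and Shor (1996). The second uses polynomial secret sharing (Shamir, 1979), the reduction of noisy leakage to erasures (Duc et al., 2014), and the description of a code by local linear inequalities (Feldman et al., 2005).

## 3. Setup

Write $[n]=\{1,\dots,n\}$. Norms and distances are Euclidean, $\log$ is natural, and $c$ denotes a positive universal constant that may change between occurrences.

The agent knows a polyhedron $P=\{x\in\mathbb R^D:Ax\le b\}$ with nonempty interior, where $A$ has unit rows $a_1^\top,\dots,a_M^\top$. The *signed distance* $f_P(x)$, or simply $f(x)$, equals $\operatorname{dist}(x,\partial P)$ for $x\in P$ and $-\operatorname{dist}(x,P)$ otherwise.

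Pulls of arm $i\in[K]$ return independent samples from a distribution $\nu_i$ with mean $\mu_i$. We assume that each arm is *$\sigma$-sub-Gaussian*:
$$\mathbb E_{X\sim\nu_i}\exp\big(y^\top(X-\mu_i)\big)\le\exp(\sigma^2\|y\|^2/2)\qquad\text{for all }y\in\mathbb R^D.$$
The coordinates may be dependent. The assumption under which (1) was proved implies this one with $\sigma=2R$ (Section A).

Fix a tolerance $\epsilon\ge0$, and let $S^{\rm int}=\{i:f(\mu_i)\ge\epsilon\}$ and $S^{\rm out}=\{i:f(\mu_i)<-\epsilon\}$. After $T$ adaptively chosen pulls, the agent returns $\hat S\subset[K]$. The loss $\mathcal L$ is $0$ if $\hat S$ contains $S^{\rm int}$ and avoids $S^{\rm out}$, and $1$ otherwise. The margins and the complexity are
$$\Delta_i=|f(\mu_i)|+\epsilon,\qquad H_{P,\epsilon}=\sum_{i\in[K]}\Delta_i^{-2}.$$

We use $H$ for a finite upper bound on $H_{P,\epsilon}$. Since $\Delta_i\ge\epsilon$, we may and do assume $H\epsilon^2\le K$. Our results are stated in terms of
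$$\Psi(k)=\min\Big\{D,\;k\log\Big(1+\frac Mk\Big)\Big\},\qquad \kappa=\Big\lceil\frac{K}{\max\{1,H\epsilon^2\}}\Big\rceil .$$
Note that $\Psi(k)\le\min\{D,M\}$ and $1\le\kappa\le K$, with $\kappa=K$ when $\epsilon=0$.

## 4. Lower Bound

The bounds of this section apply to randomized algorithms that know $P$, $T$, $H$, $\epsilon$ and $\sigma$. The first holds at every level of complexity.

**Theorem 1.** *Let $K,D,M\ge1$, $\sigma,H>0$, $\epsilon\ge0$ with $H\epsilon^2\le K$, and $\delta\in(0,1/5]$. Call an algorithm reliable on $P$ if $\mathbb E\mathcal L\le\delta$ on every instance with arms $N(\mu_i,\sigma^2I)$ and complexity at most $H$.*

*(i) There is a polyhedron in $\mathbb R^D$ with $M$ constraints on which every reliable algorithm has*
$$T\ge c\,\sigma^2H\Big(\frac{\Psi(\kappa)}{\log^5(2+\Psi(\kappa))}+\log\frac K\delta\Big).$$

*(ii) Let $\eta>0$ and suppose that*
$$\max\{M,\kappa\}\ge\min\{D,M,\kappa\}^{1+\eta}.\tag{2}$$
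*Then there is such a polyhedron on which every reliable algorithm has*
$$T\ge c_\eta\,\sigma^2H\Big(\Psi(\kappa)+\log\frac K\delta\Big),$$
*where $c_\eta>0$ depends only on $\eta$.*

The earlier bounds do not involve $M$, and indeed the order of the asymptotic error rate does not depend on it. The budget does. With one arm and constant $\delta$, a halfspace requires order $\sigma^2H$ pulls, while a polyhedron with $2^D$ constraints can require order $D\sigma^2H$.

The proof hides one feasible arm among infeasible ones. For $\epsilon=0$, its margin can be $\sqrt K$ times smaller than theirs without changing the order of $H$. Until the agent finds this arm, it can give it only about $T/K$ pulls. We therefore construct a prior slightly inside $P$ and a prior far outside $P$ that so few samples cannot distinguish.

Like (1), our upper bound holds for all sub-Gaussian instances and all $T\ge2K$. For guarantees of that form, we can remove both the logarithmic loss and condition (2).

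**Theorem 2.** *Let $K,D,M\ge1$, $\sigma>0$, $\delta\in(0,1/5]$, $\epsilon=0$ and $T=2K$. There are a polyhedron in $\mathbb R^D$ with $M$ constraints and a number $H>0$ such that*
$$T\ge c\,\sigma^2H\big(\Psi(K)+\log(K/\delta)\big),$$
*yet every algorithm has $\mathbb E\mathcal L>\delta$ on some $\sigma$-sub-Gaussian instance of complexity at most $H$.*

## 5. Algorithm

Let $\hat\mu_{i,n}$ be the average of the first $n$ samples of arm $i$, and let $N_i$ be its current number of pulls. MD-APT pulls each arm once and then always pulls an arm minimizing $Z_{i,N_i}$, where
$$Z_{i,n}=\sqrt n\,\big(|f(\hat\mu_{i,n})|+\epsilon\big).$$
It returns the arms whose final empirical means lie in $P$.

This index can mislead in high dimension. If a feasible mean lies near a corner of $P$, its early estimates violate many constraints at once. The index is then of order $\sigma\sqrt D$, and the arm is abandoned on the wrong side. MD-IPT corrects this by interleaving index rounds with uniform rounds and ignoring early estimates in its answer.

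> **Algorithm 1** MD-IPT: Multi-dimensional Interleaved Parameter-free Thresholding
>
> 1. **Input:** $K$ arms, polyhedron $P$, tolerance $\epsilon$.
> 2. Repeat the following epoch until stopped after $T\ge2K$ pulls:
>    - Pull every arm once.
>    - For $K$ further *index rounds*, pull an arm minimizing $Z_{i,N_i}$.
> 3. Set $n_0=\lfloor T/(4K)\rfloor+1$. For each $i$, choose $n_i^*\in\arg\max_{n_0\le n\le N_i}Z_{i,n}$.
> 4. **Return:** $\hat S=\{i:\hat\mu_{i,n_i^*}\in P\}$.

The sampling rule does not use $T$, $H$ or $\sigma$. As with MD-APT, each pull requires at most one projection onto $P$.

**Theorem 3.** *Let $T\ge2K$, $H\ge H_{P,\epsilon}$ and $r=\operatorname{rank}A$. Let $k$ be a positive integer with $k\ge K/(H\Delta_i^2)$ for all $i\in S^{\rm int}$; the choice $k=\kappa$ is always allowed. Then MD-IPT satisfies*
$$\mathbb E\mathcal L\le K\lceil\log_4(4K)\rceil\,\min\left\{\binom{M+k-1}{k}e^{-T/(54\sigma^2H)},\;\;5^{r}e^{-T/(216\sigma^2H)}\right\}.\tag{3}$$
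*In particular,*
$$\mathbb E\mathcal L\le K^2\exp\Big(\frac52\Psi(k)-\frac{T}{216\sigma^2H}\Big).\tag{4}$$

With $\sigma=2R$, the second bound in (3) is already smaller than (1) for all parameter values. The first is free of the dimension. The algorithm does not use $k$, so it attains the best admissible value automatically. For example, when the margins are within a constant factor of each other, one may take $k=O(1)$, and the prefactor is polynomial in $K$ and $M$.

Combining (4) with Theorems 1 and 2 gives the characterization announced in the abstract.

**Corollary 1.** *Let $\delta\in(0,1/5]$, and consider all polyhedra in $\mathbb R^D$ with $M$ constraints and all $\sigma$-sub-Gaussian instances with $K$ arms.*

*(i) Let $\epsilon=0$. Let $\Gamma^*$ be the infimum of the numbers $\Gamma$ such that, for every $P$ and every $T\ge2K$, some algorithm has $\mathbb E\mathcal L\le\delta$ on all instances with $T\ge\Gamma\sigma^2H_{P,0}$. For all $K,D,M$,*
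$$c\,\big(\Psi(K)+\log(K/\delta)\big)\le\Gamma^*\le540\,\big(\Psi(K)+\log(K/\delta)\big).$$

*(ii) Fix $H$ and $\epsilon$. Let $T^*$ be the least $T\ge2K$ such that, for every $P$, some algorithm has $\mathbb E\mathcal L\le\delta$ on all instances of complexity at most $H$. Under (2),*
$$T^*=\Theta_\eta\big(K+\sigma^2H(\Psi(\kappa)+\log(K/\delta))\big).$$
*Without (2), the same formula holds up to a factor $O(\log^5(2+\Psi(\kappa)))$.*

It is instructive to compare with an agent who is told the margin of each arm.

**Proposition 1.** *Let $\epsilon=0$. Pulling each arm $i$ exactly $\lceil T/(H\Delta_i^2)\rceil$ times and classifying its empirical mean uses at most $T+K$ pulls and gives $\mathbb E\mathcal L\le KMe^{-T/(2\sigma^2H)}$.*

Take $K=D$, $M=D^2$, constant $\delta$ and large $H$. With known margins, $O(\sigma^2H\log D)$ pulls suffice, whereas by Theorem 1(ii) unknown margins require $\Omega(\sigma^2HD)$. Adaptation thus has a polynomial cost. In the scalar problem it costs only a constant factor in the minimax budget.

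## 6. Analysis

The proof of (1) controls $\|\hat\mu_{i,n}-\mu_i\|$, which is typically of order $\sigma\sqrt{D/n}$. We instead control the signed distance from one side only. For an infeasible arm, one supporting hyperplane suffices. For a feasible arm we use the set $\mathcal N_k$ of unit vectors obtained by normalizing a nonzero sum of $k$ rows of $A$, with repetition allowed. It has at most $\binom{M+k-1}{k}$ elements.

**Lemma 1.** *Let $w>0$, $k\ge1$ and $f(\mu)\ge w/\sqrt k$. If $y^\top\xi\le w$ for all $y\in\mathcal N_k$, then $f(\mu+\xi)\ge f(\mu)-w$.*

The lemma trades depth against the number of directions. The uniform rounds of MD-IPT ensure that its depth condition holds from sample $n_0$ onward. They also leave only $O(\log 2K)$ geometric scales of $n$ to consider, which removes the factor $\log T$.

**Lemma 2.** *For every arm $i$, unit vector $y$ and $u>0$,*
$$\Pr\big(\exists n\in[n_0,T]:\ y^\top(\hat\mu_{i,n}-\mu_i)>u/\sqrt n\big)\le\lceil\log_4(4K)\rceil\,e^{-4u^2/(9\sigma^2)}.$$

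The last lemma shows that one-sided control is enough. Say that $\hat\mu_{i,n}$ is *on the wrong side* if exactly one of $\hat\mu_{i,n}$ and $\mu_i$ belongs to $P$.

**Lemma 3.** *Let $u=\sqrt{T/(24H)}$. Suppose that for all $i\in[K]$ and $n\in[n_0,T]$:*

*(a) $Z_{i,n}\ge\sqrt n\,\Delta_i-u$;*

*(b) $Z_{i,n}\le u$ whenever $i\in S^{\rm int}\cup S^{\rm out}$ and $\hat\mu_{i,n}$ is on the wrong side.*

*Then MD-IPT has loss $0$.*

Theorem 3 follows by using Lemmas 1 and 2 to verify (a) and (b).

## 7. An Example

The improvement could not have come from a sharper analysis of MD-APT. The two algorithms differ already when each coordinate has its own threshold, as in the crowdsourcing application.

**Proposition 2.** *Let $P=[0,\infty)^D$, $\epsilon=0$ and $K=2$, with arms $N(\mu_i,I)$, where $\mu_1=(1,\dots,1)$ and $\mu_2=(1,D,\dots,D)$. As $D\to\infty$, the expected loss of MD-APT tends to $1$ uniformly over $4\le T\le D/100$. For every $T\ge4$, the expected loss of MD-IPT is at most $4De^{-T/108}$.*

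## 8. Conclusion

We showed that the effective dimension of feasible arm identification is $\min\{D,K\log(1+M/K)\}$, and that a simple anytime algorithm attains it. Two questions remain open. When $H$ is prescribed and (2) fails, our bounds differ by a polylogarithmic factor, and we do not know the exact order there. Also, our lower bounds concern the hardest polyhedron of a given size, so a particular polyhedron may admit a smaller budget.

## References

- P. C. Bellec. Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. *Bernoulli*, 2019.
- J. Bian and V. Y. F. Tan. Asymptotically optimal linear best feasible arm identification with fixed budget. arXiv:2506.02386, 2025.
- G. Blanchard, A. Carpentier, and M. Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electronic Journal of Statistics*, 2018.
- A. R. Calderbank and P. W. Shor. Good quantum error-correcting codes exist. *Physical Review A*, 1996.
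- J. Cheshire, P. Ménard, and A. Carpentier. The influence of shape constraints on the thresholding bandit problem. *COLT*, 2020.
- A. Duc, S. Dziembowski, and S. Faust. Unifying leakage models: from probing attacks to noisy leakage. *EUROCRYPT*, 2014.
- F. Z. Faizal and J. Nair. Constrained pure exploration multi-armed bandits with a fixed budget. arXiv:2211.14768, 2022.
- J. Feldman, M. J. Wainwright, and D. R. Karger. Using linear programming to decode binary linear codes. *IEEE Transactions on Information Theory*, 2005.
- A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
- A. Juditsky and A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics*, 2002.
- J. Katz-Samuels and C. Scott. Feasible arm identification. *ICML*, 2018.
- J. Katz-Samuels and C. Scott. Top feasible arm identification. *AISTATS*, 2019.
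- A. Locatelli, M. Gutzeit, and A. Carpentier. An optimal algorithm for the thresholding bandit problem. *ICML*, 2016.
- R. Mukherjee and S. Moharir. Fixed-budget constrained best arm identification in grouped bandits. arXiv:2603.04007, 2026.
- R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 2016.
- R. Ouhamma, R. Degenne, P. Gaillard, and V. Perchet. Online sign identification: minimization of the number of errors in thresholding bandits. *NeurIPS*, 2021.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- A. Shamir. How to share a secret. *Communications of the ACM*, 1979.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, 2012.
- A. D. Wyner. The wire-tap channel. *Bell System Technical Journal*, 1975.

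# Supplementary Material

## A. Proofs of the Upper Bounds

**The two sub-Gaussian conventions.** Bound (1) assumes that $W=y^\top X$ satisfies $\mathbb Ee^{W^2/R^2}\le2$ for each unit $y$. This gives $\mathbb EW^{2j}\le j!R^{2j}$. By symmetrization and $(2j)!\ge2^j(j!)^2$,
$$\mathbb Ee^{s(W-\mathbb EW)}\le\sum_{j\ge0}\frac{(2s)^{2j}\,\mathbb EW^{2j}}{(2j)!}\le e^{2s^2R^2}.$$
So we may take $\sigma=2R$.

**A formula for the signed distance.** For every $x$,
$$f(x)=\min\{\lambda^\top(b-Ax):\ \lambda\ge0,\ \|A^\top\lambda\|=1\}.\tag{5}$$
Indeed, for each such $\lambda$, the function $\lambda^\top(b-Ax)$ is the signed distance of a halfspace containing $P$, so it is at least $f(x)$. If $x\in P$, then $f(x)=\min_j(b_j-a_j^\top x)$, and a coordinate vector $\lambda$ gives equality. If $x\notin P$, let $p$ be its projection onto $P$. The vector $(x-p)/\|x-p\|$ lies in the normal cone at $p$, so it equals $A^\top\lambda$ for some $\lambda\ge0$ supported on the constraints active at $p$. Then $\lambda^\top(b-Ax)=\lambda^\top A(p-x)=-\|x-p\|$.

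**Proof of Lemma 1.** Take $\lambda$ as in (5), and put $v=A^\top\lambda$ and $\Lambda=\sum_j\lambda_j$. Since the rows are unit vectors, $\Lambda\ge\|v\|=1$. Let $Y$ be the average of $k$ independent random rows, each equal to $a_j$ with probability $\lambda_j/\Lambda$. Then
$$\mathbb EY=v/\Lambda,\qquad \mathbb E\|Y\|^2=\Lambda^{-2}+(1-\Lambda^{-2})/k .$$
By hypothesis, $Y^\top\xi\le w\|Y\|$ for every realization of $Y$. Hence
$$v^\top\xi\le w\Lambda\,\mathbb E\|Y\|\le w\sqrt{1+\frac{\Lambda^2-1}{k}}\le w+(\Lambda-1)\frac{w}{\sqrt k}\le w+(\Lambda-1)f(\mu),$$
where the third inequality follows by squaring. Every entry of $b-A\mu$ is at least $f(\mu)$, so
$$\lambda^\top\big(b-A(\mu+\xi)\big)\ge\Lambda f(\mu)-v^\top\xi\ge f(\mu)-w.$$
Minimize over $\lambda$. ∎

**Proof of Lemma 2.** Let $S_n=n\,y^\top(\hat\mu_{i,n}-\mu_i)$. For $\alpha,\beta>0$, the process $\exp(2\beta(S_n-\beta n)/\sigma^2)$ is a nonnegative supermartingale started at $1$. Its maximal inequality gives
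$$\Pr(\exists n:S_n\ge\alpha+\beta n)\le e^{-2\alpha\beta/\sigma^2}.$$
On an interval $[m,4m]$, concavity gives $\sqrt n\ge(2m+n)/(3\sqrt m)$. Taking $\alpha=2u\sqrt m/3$ and $\beta=u/(3\sqrt m)$, the probability that $S_n>u\sqrt n$ somewhere in this interval is at most $e^{-4u^2/(9\sigma^2)}$. Since $T<4Kn_0$, the range $[n_0,T]$ is covered by $\lceil\log_4(4K)\rceil$ such intervals. ∎

**Proof of Lemma 3.** The algorithm completes $q=\lfloor T/(2K)\rfloor\ge1$ epochs, and $n_0=\lfloor q/2\rfloor+1\le q$. Call the index rounds of epochs $n_0,\dots,q$ *late*. Before any late round, every arm has at least $n_0$ samples from uniform rounds. The number of late rounds is
$$V=K\lceil q/2\rceil\ge K(q+1)/3>T/6 .$$

Let $V_i$ of them be spent on arm $i$. Since $\sum_i1/(H\Delta_i^2)\le1$, some arm $l$ has $V_l\ge V/(H\Delta_l^2)>0$. Just before its last late pull, this arm has $n\ge n_0+V_l-1\ge V_l$ samples. By (a),
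$$Z_{l,n}>\sqrt{T/(6H)}-u=u .$$
Arm $l$ had the smallest index in that round, so every arm had index greater than $u$, at a sample size of at least $n_0$. Thus $Z_{i,n_i^*}>u$ for every $i$. By (b), all arms of $S^{\rm int}\cup S^{\rm out}$ are classified correctly. ∎

**Proof of Theorem 3.** The choice $k=\kappa$ is allowed because $H\Delta_i^2\ge\max\{1,H\epsilon^2\}$.

Let $u=\sqrt{T/(24H)}$, $w_n=u/\sqrt n$, $d_i=|f(\mu_i)|$ and $\xi_{i,n}=\hat\mu_{i,n}-\mu_i$. Let $s_i=1$ if $\mu_i\in P$ and $s_i=-1$ otherwise. Consider the inequality
$$s_if(\hat\mu_{i,n})\ge d_i-w_n.\tag{6}$$
It implies (a) for the pair $(i,n)$. It also implies (b): on the wrong side it gives $|f(\hat\mu_{i,n})|\le w_n-d_i$, and $d_i\ge\epsilon$ for the arms in (b).

*First bound in (3).* For each arm with $\mu_i\notin P$, choose $\lambda$ attaining (5) at $\mu_i$, and put $v_i=A^\top\lambda$. Consider the event that, for all $n\in[n_0,T]$,

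- $-v_i^\top\xi_{i,n}\le w_n$ for each arm with $\mu_i\notin P$, and
- $y^\top\xi_{i,n}\le w_n$ for each arm with $\mu_i\in P$ and each $y\in\mathcal N_k$.

By Lemma 2 and $4u^2/9=T/(54H)$, the probability that it fails is at most the first bound in (3). On this event we check three cases.

1. If $\mu_i\notin P$, then (5) gives $f(\hat\mu_{i,n})\le f(\mu_i)-v_i^\top\xi_{i,n}\le-d_i+w_n$, which is (6).
2. If $i\in S^{\rm int}$, then $\Delta_i\le2d_i$. As $n>T/(4K)$, we have $w_n^2/k\le K/(6Hk)\le\Delta_i^2/6\le d_i^2$. Lemma 1 gives (6).
3. If $\mu_i\in P$ and $i\notin S^{\rm int}$, only (a) is needed. It is trivial when $d_i<w_n$, and otherwise Lemma 1 gives (6).

Lemma 3 now shows that the loss is $0$.

*Second bound in (3).* The unit sphere of the row space of $A$ has a $\frac12$-net with at most $5^r$ points (Vershynin, 2012, Lemma 5.2). If $y^\top\xi\le w/2$ for every $y$ in the net, then the projection of $\xi$ onto the row space has norm at most $w$. By (5), $|f(\mu+\xi)-f(\mu)|\le w$ for every $\mu$. Apply Lemma 2 with $u/2$ to each arm and each point of the net. Then (6) holds for all $i$ and $n\in[n_0,T]$, except with probability at most the second bound in (3), and Lemma 3 applies again.

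*Bound (4).* We have $\lceil\log_4(4K)\rceil\le K$ and $r\log5\le\frac52D$. If $k\le M$, then
$$\log\binom{M+k-1}{k}\le k+k\log(1+M/k)\le\tfrac52k\log(1+M/k).$$
If $k>M$, then $r\log5\le\frac52M\log2\le\frac52k\log(1+M/k)$. ∎

**Proof of Proposition 1.** An error on a feasible arm requires $a_j^\top\xi_{i,n}>\Delta_i$ for some $j$. An error on an infeasible arm requires $-v_i^\top\xi_{i,n}\ge\Delta_i$. Each of these at most $KM$ events has probability at most $e^{-n\Delta_i^2/(2\sigma^2)}\le e^{-T/(2\sigma^2H)}$. ∎

**Proof of Proposition 2.** Both margins equal $1$, so $H=2$. Theorem 3 with $k=1$ and $M=D$ gives the bound for MD-IPT.

Each coordinate of the first sample of arm 1 is at most $-1$ with probability $\Pr(N(0,1)\le-2)>1/50$. So, with probability tending to one, $\hat\mu_{1,1}\notin P$ and $Z_{1,1}\ge\sqrt{D/50}$.

With probability at least $1-2D^{-5/2}$, every coordinate of $\sqrt n\,\xi_{2,n}$ is at most $3\sqrt{\log D}$ in absolute value for all $n\le D$. For large $D$, the quantity $|f(\hat\mu_{2,n})|$ is then the absolute value of the first coordinate of $\hat\mu_{2,n}$. Hence, for $n\le D/100$,
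$$Z_{2,n}\le\sqrt{D/100}+3\sqrt{\log D}<\sqrt{D/50}.$$
On both events, MD-APT never pulls arm 1 again and rejects it. ∎

## B. Reductions for the Lower Bounds

It suffices to construct polyhedra with at most $D$ coordinates and at most $M$ constraints. We can then add unconstrained coordinates, distributed identically in all instances, and repeat rows. Reliability and all parameters are as in Theorem 1. We begin with a standard change of measure.

**Lemma 4.** *Every reliable algorithm on a halfspace has $T\ge\frac1{12}\sigma^2H\log(K/\delta)$.*

*Proof.* Take $P=\{x:x_1\le0\}$ and means $\pm se_1$, where $s=\sqrt{2K/H}>\epsilon$. These instances have complexity at most $H/2$. Let $\mathbb P_S$ be the law of the experiment when the feasible set is $S$, and let $S^i=S\triangle\{i\}$. With $\operatorname{kl}$ the binary relative entropy, the chain rule and data processing give
$$\frac{2s^2}{\sigma^2}\,\mathbb E_SN_i\ge\operatorname{kl}\big(\mathbb P_S(\hat S=S),\ \mathbb P_{S^i}(\hat S=S)\big).$$

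Average over uniform $S\subset[K]$ and $i\in[K]$. The left side averages to $4T/(\sigma^2H)$. The first argument of $\operatorname{kl}$ averages to at least $1-\delta$. The second averages to at most $\delta/K$, since under any fixed instance the $K$ answers that are wrong in exactly one arm have total probability at most $\delta$. Joint convexity and $\operatorname{kl}(p,p')\ge p\log(1/p')-\log2$ yield
$$\frac{4T}{\sigma^2H}\ge\frac45\log\frac K\delta-\log2\ge\frac13\log\frac K\delta.\qquad∎$$

**Definition 1.** For $\alpha,\beta>0$, an *$(\alpha,\beta)$-pair* on a polyhedron $Q$ consists of finitely supported distributions $\pi_0,\pi_1$ such that $f_Q\ge\alpha$ on $\operatorname{supp}\pi_0$ and $f_Q\le-\beta$ on $\operatorname{supp}\pi_1$. The pair is *hidden* if
$$\operatorname{TV}\big(\pi_0*N(0,I),\ \pi_1*N(0,I)\big)\le1/4,$$
where $\operatorname{TV}$ is total variation distance.

**Lemma 5.** *Let $\pi_0,\pi_1$ be finitely supported distributions. Let $\nu_x$ be an arm distribution that must be accepted for $x\in\operatorname{supp}\pi_0$ and must be rejected for $x\in\operatorname{supp}\pi_1$. Put $n=\lfloor4T/K\rfloor$, and suppose that*
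$$\operatorname{TV}\Big(\int\nu_x^{\otimes n}\,d\pi_0(x),\ \int\nu_x^{\otimes n}\,d\pi_1(x)\Big)\le\frac14.$$
*Then every algorithm has $\mathbb E\mathcal L\ge1/4$ on some instance with at most one arm from $\operatorname{supp}\pi_0$ and all others from $\operatorname{supp}\pi_1$.*

*Proof.* Under $\mathbb P$, draw the parameters of all arms independently from $\pi_1$. Choose $j$ with $\mathbb EN_j\le T/K$. Markov's inequality gives $\mathbb P(N_j>n)\le1/4$. Under $\mathbb P'$, draw the parameter of arm $j$ from $\pi_0$ instead.

The event $E=\{N_j\le n,\ j\notin\hat S\}$ is determined by the first $n$ samples of arm $j$, the sample sequences of the other arms, and the algorithm's randomness. Therefore
$$\mathbb P'(\mathcal L=1)\ge\mathbb P'(E)\ge\mathbb P(E)-\tfrac14\ge\tfrac12-\mathbb P(\mathcal L=1).$$
One of the two mixtures has expected loss at least $1/4$, and hence so does an instance in its support. ∎

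**Lemma 6.** *Suppose that $Q$ carries a hidden $(\alpha,\beta)$-pair, and let $\psi=\min\{\beta^2,\kappa\alpha^2\}$. On a suitable dilation of $Q$, every reliable algorithm has $T>\sigma^2H\psi/8$.*

*Proof.* Let $s^2=2K/(H\psi)$, $P=sQ$ and $\nu_x=N(sx,\sigma^2I)$. Since $\kappa\le K$ and $\kappa\le2K/\max\{1,H\epsilon^2\}$,
$$(s\beta)^2\ge\frac{2K}H>\epsilon^2,\qquad(s\alpha)^2\ge\frac{2K}{H\kappa}\ge\max\Big\{\frac2H,\epsilon^2\Big\}.$$
So the arms must be accepted and rejected as Lemma 5 requires. The instances in that lemma have complexity at most $K/(s\beta)^2+1/(s\alpha)^2\le H$.

Suppose $T\le\sigma^2H\psi/8$. Then $n=\lfloor4T/K\rfloor$ satisfies $ns^2\le\sigma^2$. For $n\ge1$, the sample mean divided by $s$ is sufficient for $x$ and has law $N(x,\frac{\sigma^2}{ns^2}I)$. This law is obtained from $N(x,I)$ by adding independent noise, so the total variation condition of Lemma 5 holds. For $n=0$ it is trivial. Some instance therefore has expected loss at least $1/4>\delta$, a contradiction. ∎

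## C. A Polyhedron from Codes on Circles

**Lemma 7.** *For every $m\ge1$ there are a subspace $\mathcal C\subset\mathbb F_2^m$ and a word $w^*$ such that all words in $w^*+\mathcal C$ and in $U=\{u\in\mathcal C^\perp:u\cdot w^*=1\}$ have Hamming weight at least $m/20$.*

*Proof.* For $m\le20$, take $\mathcal C=\{0\}$ and $w^*\ne0$. Otherwise choose a uniformly random basis $v_1,\dots,v_m$, with dual basis $u_1,\dots,u_m$. Put $l=\lfloor m/2\rfloor$, $\mathcal C=\operatorname{span}(v_1,\dots,v_l)$ and $w^*=v_{l+1}$. Then $U=u_{l+1}+\operatorname{span}(u_{l+2},\dots,u_m)$.

Each of the two sets has at most $2^{m/2}$ words. Any fixed nontrivial combination of either basis is uniform on the nonzero words. By the binary entropy bound, at most $2^{0.29m}$ words have weight at most $m/20$. The failure probability is thus at most $2^{1+0.79m}/(2^m-1)<1$. ∎

**Construction.** Fix integers $m,L,B\ge1$ and a radius $\rho>0$. For $z\in\{0,1\}$, let $\gamma_z$ be uniform on the $L$ planar points
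$$\rho\big(\cos(\pi t/L),\ \sin(\pi t/L)\big),\qquad0\le t<2L,\quad t\equiv z\pmod2.$$
Each $\gamma_z$ integrates trigonometric polynomials of degree less than $L$ exactly as the uniform measure on the circle does. In particular, $\gamma_0$ and $\gamma_1$ have the same moments of total degree less than $L$.

A *block of type $z$* is a random point of $(\mathbb R^2)^m$. To generate it, draw $w$ uniformly from $zw^*+\mathcal C$, and then draw its planar components independently from $\gamma_{w_1},\dots,\gamma_{w_m}$. Let $X_z$ be its support, and let $\pi_z$ be the law of $B$ independent blocks of type $z$. Set
$$g=\frac{\rho\sqrt m}{20L^2},\qquad Q_0=\Big\{x:\frac{y^\top x}{\|y\|}\le\rho\sqrt m-g\ \text{ for all }y\in X_1\Big\},\qquad Q=Q_0^B.$$
The polyhedron $Q$ has dimension $2mB$ and at most $B(2L)^m$ constraints.

**Lemma 8.** *The distributions $\pi_0,\pi_1$ form a $(g,g\sqrt B)$-pair on $Q$. The pair is hidden if $\log B\le mL$ and $\rho^2=\theta L$, where $\theta=e^{-241}$.*

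*Proof.* All points of $X_0\cup X_1$ have norm $\rho\sqrt m$. If $x\in X_0$ and $y\in X_1$, at least $m/20$ of their planar components have opposite parity. Since $1-\cos(\pi/L)\ge2/L^2$, we get $y^\top x/\|y\|\le\rho\sqrt m-2g$. So points of $X_0$ have slack at least $g$ in every constraint of $Q_0$. Each point of $X_1$ violates its own constraint by $g$. Taking products proves the first claim.

For the second claim, let $p_z$ be the density of $\gamma_z*N(0,I_2)$, and let $\varphi_x$ be the density of $N(x,I_2)$. Cauchy–Schwarz and the identity $\int\varphi_x\varphi_{x'}/\varphi_0=e^{x^\top x'}$ give
$$\operatorname{TV}(p_0,p_1)^2\le\frac14\int\frac{(p_0-p_1)^2}{\varphi_0}=\frac1{2L}\sum_{t=0}^{2L-1}(-1)^te^{\rho^2\cos(\pi t/L)}\le\sum_{j\ge L}\frac{\rho^{2j}}{j!}\le(e\theta)^L.$$
Here the Taylor terms of degree less than $L$ cancel because the moments match. Thus $\operatorname{TV}(p_0,p_1)\le e^{-120L}$.

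Put $\bar p=(p_0+p_1)/2$ and $\phi=(p_0-p_1)/(p_0+p_1)$. Then
$$p_z=\bar p\,(1+(-1)^z\phi),\qquad\int\phi\,\bar p=0,\qquad\int\phi^2\bar p\le\int|\phi|\,\bar p\le e^{-120L}.$$
The functions $\phi_u(x)=\prod_{l:u_l=1}\phi(x_l)$, for $u\in\mathbb F_2^m$, are orthogonal under $\bar p^{\otimes m}$. Relative to this measure, a noisy block of type $z$ has density
$$\mathbb E_w\prod_{l=1}^m\big(1+(-1)^{w_l}\phi(x_l)\big)=\sum_{u\in\mathcal C^\perp}(-1)^{z\,u\cdot w^*}\phi_u(x).$$
The total variation distance between the two types of noisy block is therefore
$$\int\Big|\sum_{u\in U}\phi_u\Big|\,\bar p^{\otimes m}\le\big(2^me^{-120L\cdot m/20}\big)^{1/2}=2^{m/2}e^{-3mL}.$$
Summing over $B\le e^{mL}$ blocks gives at most $(\sqrt2e^{-2})^m<1/4$. ∎

It remains to fit the construction into the available dimensions and constraints.

**Lemma 9.** *Let $k,L\ge1$ be integers with $\Psi(k)>16L^2$. Define*
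$$\tilde m=\min\big\{\Psi(k),\max\{1,\log(1+M/k)\}\big\},\qquad\tilde B=\frac{\Psi(k)}{\tilde m},$$
$$m=\Big\lceil\frac{\tilde m}{4\log_2(2L)}\Big\rceil,\qquad B=\Big\lceil\frac{\tilde B}{4L}\Big\rceil.$$
*Then $B\le\min\{k,\Psi(k)\}$, $\ mB\ge\Psi(k)/(16L^2)$, $\ 2mB\le D$, and $B(2L)^m\le M$.*

*Proof.* We have $1\le\tilde m\le\Psi(k)$. Either $\tilde B=1$, or $\tilde m\ge\log(1+M/k)\ge\Psi(k)/k$. Hence $1\le\tilde B\le\min\{k,\Psi(k)\}$. Either $B=1$ or $B\le\tilde B/(2L)$, so $B\le\tilde B$. Since $\log_2(2L)\le L$, we also have $mB\ge\Psi(k)/(16L^2)>1$.

If $m=1$, then $B\ge2$, and $2B\le2LB\le\tilde B\le\min\{D,M\}$.

If $m\ge2$, then $4<\tilde m\le\log(1+M/k)$ and $m\le\tilde m/(2\log_2(2L))$. Therefore $2mB\le\tilde m\tilde B\le D$, and $B(2L)^m\le k2^{\tilde m/2}\le k(e^{\tilde m}-1)\le M$. ∎

## D. A Polyhedron from Recursive Secret Sharing

When constraints are scarce, the previous construction loses logarithmic factors. The next one uses only a constant number of constraints per unit of squared distance, at the cost of a smaller depth.

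**Lemma 10.** *There is a universal constant $C_1\ge1$ with the following property. For every real $d\ge1$, some polyhedron with at most $C_1d$ coordinates and at most $C_1d$ constraints carries a hidden $(\alpha,\beta)$-pair with*
$$\alpha^2\ge c\,e^{-10\sqrt{\log d}},\qquad\beta^2\ge c\,d.$$

*Proof.* **The forest.** Put $q_t=2^{t+5}$, $\ell_0=1$ and $\ell_{t+1}=q_t\ell_t$, so that $\ell_t\ge2^{t^2/2}$. Choose $h\ge0$ with $\ell_h\le d<\ell_{h+1}$. Then $h\le\sqrt{2\log_2d}$.

Take $F=\lfloor d/\ell_h\rfloor<q_h$ trees of height $h$. A node $v$ of height $t+1$ has one child $v_a$ for each $a$ in the finite field $\mathbb F_{q_t}$. The forest has $N=F\ell_h\in[d/2,d]$ leaves and $N/\ell_t$ nodes of height $t$.

**The priors.** A node of height $t$ carries a label in $\mathbb F_{q_t}$. For each $t$, fix an injection $s\mapsto(s',s'')$ from $\mathbb F_{q_{t+1}}$ into $\mathbb F_{q_t}^2$, and let
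$$G_t(s)=\{r_0+r_1X+s'X^2+s''X^3:\ r_0,r_1\in\mathbb F_{q_t}\}.$$
Under $\pi_z$, for $z\in\{0,1\}$, every root has label $z$. A node $v$ of height $t+1$ and label $s$ independently draws a uniform polynomial $p_v\in G_t(s)$ and gives its child $v_a$ the label $p_v(a)$.

There is one coordinate $x_{v,s}$ for each node $v$ and each possible label $s$ of $v$. For $v$ of height $t$, write $x_{v,s}=\theta_ty_{v,s}$, where $\theta_t=q_t^{-3}/2$. A labeling corresponds to the point with $y_{v,s}=1$ if $v$ has label $s$, and $y_{v,s}=0$ otherwise.

**The polyhedron.** Define $Q$, in the coordinates $x$, by the constraints $y_{o,1}\le1/4$ for every root $o$, together with
$$\frac1{q_t}\sum_{a\in\mathbb F_{q_t}}y_{v_a,p(a)}-y_{v,s}\le\frac4{q_t}\tag{7}$$
for every $t<h$, every node $v$ of height $t+1$, every $s\in\mathbb F_{q_{t+1}}$ and every $p\in G_t(s)$. The dimension is $N\sum_{t\le h}q_t/\ell_t$, and the number of constraints is $F+N\sum_{t<h}2q_t^3/\ell_{t+1}$. Both are at most $C_1d$, because the corresponding infinite series converge.

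**Depth under $\pi_0$.** Consider a labeling in the support of $\pi_0$. If $s$ is the label of $v$, the left side of (7) is at most $0$. Otherwise $p\ne p_v$, so these polynomials agree at no more than three points, and the left side is at most $3/q_t$. Every constraint, including those at the roots, therefore has slack at least $1/q_h$.

In the coordinates $x$, each coefficient vector has norm at most $2/\theta_h$. We may thus take
$$\alpha=\frac{\theta_h}{2q_h}=2^{-22-4h}.$$
The bound on $h$ gives $\alpha^2\ge c\,e^{-10\sqrt{\log d}}$.

**Distance under $\pi_1$.** Fix a labeling $(s_v)$ in the support of $\pi_1$, and take any point of $Q$. For this point, let $\bar y_t$ be the average of $y_{v,s_v}$ over the nodes of height $t$. The root constraints give $\bar y_h\le1/4$. Using (7) with $s=s_v$ and $p=p_v$ gives $\bar y_t\le\bar y_{t+1}+4/q_t$. Since $\sum_{t\ge0}4/q_t=1/4$, we obtain $\bar y_0\le1/2$.

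At the point corresponding to the labeling, the same average equals $1$. By Cauchy–Schwarz over these $N$ leaf coordinates, the two points are at distance at least $\beta=\theta_0\sqrt N/2$. Thus $\beta^2\ge cd$.

**The pair is hidden.** Say that a family of probability measures has *overlap* at least $\omega$ if a single measure of mass $\omega$ lies below all of them. Let $W_t(s)$ be the law of all coordinates in the subtree of a node of height $t$ and label $s$, after standard Gaussian noise is added. We show by induction that $(W_t(s))_s$ has overlap at least $1-q_t^{-2}$.

The node's own noisy coordinates have law $N(\theta_te_s,I)$, with density $\varphi^{(s)}$ say. Any two of these laws are within total variation distance $\theta_t$. Since
$$\min_s\varphi^{(s)}\ge\varphi^{(0)}-\sum_s\big(\varphi^{(0)}-\varphi^{(s)}\big)_+,$$
their overlap is at least $1-q_t\theta_t=1-q_t^{-2}/2$. This settles the case $t=0$.

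Suppose the claim holds at height $t$. We can then write
$$W_t(s)=(1-q_t^{-2})\bar W_t+q_t^{-2}W_t'(s)$$
for probability measures $\bar W_t$ and $W_t'(s)$, where $\bar W_t$ does not depend on $s$. For a node of height $t+1$, generate the observations in its children's subtrees as follows. Mark each child independently with probability $q_t^{-2}$, independently of the labels. Sample from $W_t'(p_v(a))$ if $v_a$ is marked, and from $\bar W_t$ otherwise.

The values of $p_v$ at any two distinct points are independent and uniform, whatever the label of $v$. So, given a marked set of size at most two, the law of these observations does not depend on that label. The probability of three or more marks is at most
$$\binom{q_t}3q_t^{-6}\le\frac{q_t^{-3}}6\le\frac{q_{t+1}^{-2}}2.$$
Given the label of $v$, its own noisy coordinates are independent of those below it. The overlap at height $t+1$ is therefore at least $(1-q_{t+1}^{-2}/2)^2\ge1-q_{t+1}^{-2}$, which completes the induction.

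Summing over the trees, the two noisy priors are within total variation distance $Fq_h^{-2}\le1/32$. ∎

## E. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Lemma 4 supplies the term $\log(K/\delta)$. It is enough to prove the other term separately, since we may use whichever polyhedron gives the larger bound and halve the constant. As $\log(K/\delta)\ge1$, Lemma 4 also covers every case in which the other term is bounded by a constant, which in (ii) may depend on $\eta$.

*(i)* Let $L=\lceil\log(2+\Psi(\kappa))\rceil$. We may assume $\Psi(\kappa)>16L^2$. Take $m$ and $B$ from Lemma 9 with $k=\kappa$. Then $\log B\le\log\Psi(\kappa)\le mL$, so Lemma 8 with $\rho^2=\theta L$ gives a hidden pair. Since $B\le\kappa$, the quantity $\psi$ of Lemma 6 is
$$\psi=Bg^2=\frac{\theta\,mB}{400L^3}\ge\frac{c\,\Psi(k)}{L^5}.\tag{8}$$
Lemma 6 gives the claim.

*(ii), case $M\ge\kappa$.* Put $k=\min\{D,\kappa\}$, so that (2) reads $M\ge k^{1+\eta}$. We have $\Psi(k)\ge\Psi(\kappa)\log2$. This is trivial if $k=\kappa$, and otherwise $k=D\le M$ gives $\Psi(k)\ge D\log2$.

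Fix an integer $L$, depending only on $\eta$, with $\eta L\ge4\log_2(2L)$. We may assume $\Psi(k)>16L^2$ and apply Lemma 9. Either $\tilde B=B=1$, or $\tilde m\ge\log(1+M/k)\ge\eta\log k$, in which case $mL\ge\log k\ge\log B$. In both cases Lemma 8 gives a hidden pair. Since $B\le k\le\kappa$, inequality (8) holds, and $\psi\ge c_\eta\Psi(\kappa)$. Apply Lemma 6.

*(ii), case $M<\kappa$.* Let $d=\min\{D,M\}/C_1$, so that $\Psi(\kappa)\le C_1d$. We may assume $d\ge1$. Condition (2) gives $\kappa\ge d^{1+\eta}$. The pair of Lemma 10 fits in $\mathbb R^D$ with $M$ constraints, and
$$\psi\ge c\min\big\{d,\ d^{1+\eta}e^{-10\sqrt{\log d}}\big\}\ge c_\eta d.$$
Apply Lemma 6. ∎

**Proof of Theorem 2.** Let $L=17$.

Suppose first that $\Psi(K)\le16L^2\log(K/\delta)$. Take a halfspace and $H=13T/(\sigma^2\log(K/\delta))$. The stated inequality for $T$ holds, and by Lemma 4 no algorithm is reliable.

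Otherwise $\Psi(K)>16L^2$. Use the construction of Section C with $\rho=\sigma$ and with the parameters of Lemma 9 for $k=K$. For $x$ in the support of either prior, let $\nu_x$ have independent coordinates in $\{-\sigma,\sigma\}$ and mean $x$. This distribution exists because each coordinate of $x$ lies in $[-\sigma,\sigma]$, and it is $\sigma$-sub-Gaussian by Hoeffding's lemma.

Here $\lfloor4T/K\rfloor=8$. The probability of any outcome of eight samples of one planar component is a polynomial of total degree at most $16<L$ in the mean of that component. It therefore has the same average under $\gamma_0$ and $\gamma_1$. The components are independent given the codewords, so the law of eight full samples does not depend on the codewords. The total variation distance in Lemma 5 is thus zero.

By Lemmas 5 and 8, every algorithm has expected loss at least $1/4>\delta$ on an instance of complexity at most
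$$\frac K{Bg^2}+\frac1{g^2}\le\frac{2K}{Bg^2}=:H,$$
where we used $B\le K$. Finally,
$$T=2K=HBg^2=\frac{\sigma^2H\,mB}{400L^4}\ge c\,\sigma^2H\,\Psi(K),$$
and $\Psi(K)\ge\log(K/\delta)$ in the present case. ∎
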